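\documentclass[11pt]{article}
\usepackage{times}
\usepackage[height=8.4in,width=5.8in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Q}{{\bf Q}}
\DeclareMathOperator{\rot}{rot}

\begin{document}

\begin{center}
\Large \textbf{When the Odds Add Up:\\ A Converse for the Multiplication Game on the Circle}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The four tables}

A casino has bought a faulty multiplier. It takes two numbers between 1 and 10, one chosen in secret by the casino and one by you. It returns their product, wrong by up to about a third, with the decimal point moved so that the answer is again between 1 and 10. The fault is not random, and you have read the manual. Record each number by its base 10 logarithm, regarded as a point of the circle $\R/\Z$. Then the machine computes
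\[
 T(x,y)=x+y+\tfrac18\cos 2\pi(x-y) \pmod 1 .
\]
This is smooth, commutative, and strictly increasing in each variable.

The machine is used at four tables. At the first the casino wins if the answer lies in $[0,\frac14)$, at the second if it lies in $[\frac14,\frac12)$, and so on. With an honest multiplier and good play on both sides, the casino would win a quarter of the time at each table. How often does it win now?

It wins half the time, at every table. Write the winning arc as $[2c+\frac18,2c+\frac38)$. The choice $x=c$ wins exactly when $y\in[c,c+\frac12)$, and the choice $x=c+\frac12$ wins exactly when $y\in[c+\frac12,c+1)$. By tossing a coin between them the casino wins with probability $\frac12$ whatever you do, and by tossing the same coin you can stop it from doing better. So here are four mutually exclusive bets whose fair probabilities total 2.

Not every faulty machine is like this. A slide rule with misprinted scales also gives wrong answers, but the players can correct for the misprints, and the fair probabilities add up as they should. Which other machines have odds that add up? We will show that among continuous machines obeying the cancellation laws there are no others.

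\section*{Stating the question}

By an \emph{operation} on the circle we will always mean a continuous map $(x,y)\mapsto x*y$ that is one-to-one in each variable when the other is fixed. We do not assume associativity, commutativity, an identity, or differentiability. A \emph{winning set} $W$ is a finite union of half-open arcs $[s,t)$. Its length $|W|$ is the Benford measure of the corresponding subset of $[1,10)$. The casino chooses $x$, you choose $y$, and the casino wins if $x*y\in W$. The probability it can guarantee is
\[
 v(W)=\sup_\mu\,\inf_y\ \mu\{x : x*y\in W\},
\]
where $\mu$ runs over the Borel probability measures. We say that \emph{the odds add up} if $v(W\cup W')=v(W)+v(W')$ for all disjoint winning sets. We call the operation a \emph{slide rule} if there are homeomorphisms $M$, $N$, $r$ of the circle with
\[
 r(x*y)=M(x)+N(y).
\]
A slide rule is thus ordinary multiplication with its two inputs and its output relabeled. An algebraist would say that it is isotopic to the circle group.

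The game with honest multiplication is due to Ravikumar \cite{Ra}. Morrison \cite{Mo} proved that $v(W)=|W|$, with the Benford distribution optimal for both players, and extended this to compact groups. He also raised the matter of which algebraic laws the operation really needs. Capraro and Morrison \cite{CM} treated amenable semigroups, using finitely additive strategies, and remarked that associativity plays no part once an invariant measure is available. Capraro and Scarsini \cite{CS} considered games with more players. All of this work starts from an invariant measure and finds the value. We go in the other direction, and we start from the values alone. The strategies that achieve them may change with $W$.

We will prove that the odds add up only for slide rules. For operations with a mild amount of regularity, it is enough to test single arcs. We will also prove that an operation whose odds are all close to Benford's is uniformly close to multiplication, once its inputs are relabeled. The classical test for a slide rule is the closing of hexagons in web geometry \cite{BB}. Our proof also uses figures that close, but its decisive step is the inequality between the harmonic and arithmetic means.

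\section*{Solving the game for an arc}

A continuous one-to-one map of the circle to itself is a homeomorphism. After reflecting either input if necessary, we may therefore represent our operation by a continuous function $T:\R^2\to\R$, strictly increasing in each variable, with
\[
 T(x+1,y)=T(x,y+1)=T(x,y)+1 .
\]
Sets, functions and measures on the circle will be identified with periodic ones on $\R$.

A \emph{lift} is an increasing homeomorphism $f$ of $\R$ with $f(x+1)=f(x)+1$. We use the following standard facts \cite[Chapter 11]{KH}. The \emph{rotation number} $\rot f=\lim f^n(x)/n$ exists and does not depend on $x$. It is continuous under uniform convergence, and it is unchanged when $f$ is conjugated by a lift. If $f^q(x)\ge x+p$ for some $x$ and some integers $p$ and $q>0$, then $\rot f\ge p/q$, and likewise with both inequalities reversed. If $f(x)>x$ for all $x$, then $\rot f>0$.

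The level curve $T=t$ is the graph of a decreasing homeomorphism $y=\psi_t(x)$. Define the lifts
\[
 f_{s,t}=\psi_t^{-1}\circ\psi_s .
\]
In words, if $x$ produces the answer $s$ against your number, then $f_{s,t}(x)$ produces the answer $t$ against the same number. These lifts depend continuously on $s$ and $t$, and they satisfy
\[
 f_{t,u}\circ f_{s,t}=f_{s,u},\qquad f_{s-1,t}=f_{s,t+1}=f_{s,t}+1,\qquad f_{s,t}(x)>x\ \text{ for } s<t .
\]

Let the winning set be $[s,t)$, where $s<t\le s+1$, and put $f=f_{s,t}$. Whatever you choose, the casino's winning choices form an arc $[x,f(x))$. Like every homeomorphism of the circle, $f$ preserves some probability measure $\mu$. Since $\mu[x,x')=\mu[f(x),f(x'))$, the number $\mu[x,f(x))$ is a constant $c$. Then $\mu[x,f^n(x))=nc$, and this differs from $f^n(x)-x$ by at most 1. Hence $c=\rot f$.

In the same way, a measure $\nu$ preserved by $\psi_t\circ\psi_s^{-1}$ is a strategy for you against which every $x$ wins with the same probability. By Fubini's theorem this probability is also $c$. We have proved our first result.

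\begin{theorem}\label{arc}
For every operation on the circle and every arc $[s,t)$, each player has a strategy under which the casino wins with probability exactly $\rot f_{s,t}$, whatever the other player does. In particular $v([s,t))=\rot f_{s,t}$, and the values of complementary arcs have sum $1$.
\end{theorem}

Say that \emph{the odds add up on arcs} if $v([s,u))=v([s,t))+v([t,u))$ whenever $s<t<u\le s+1$. In that case put $r(t)=v([0,t))$ for $0\le t\le 1$, and extend $r$ by $r(t+1)=r(t)+1$. Then
\begin{equation}\label{scale}
 \rot f_{s,t}=r(t)-r(s)\qquad (s\le t\le s+1),
\end{equation}
and $r$ is continuous and strictly increasing, so it is a lift. It is our candidate for the output scale of the slide rule.

One case can be settled at once. Suppose that a single strategy $\mu$ is optimal for the casino for all arcs. Applying this to an arc $I$ and to its complement gives $\mu\{x:x*y\in I\}=v(I)$ for every $y$. So the odds add up on arcs, and
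\[
 r(T(x,y))-r(T(0,y))=\mu[0,x)\qquad(0\le x\le 1).
\]
The right side does not involve $y$, and so the operation is a slide rule. Our task is to find such a $\mu$ when we are given nothing but the values.

\section*{Recognizing a regular slide rule}

Call $T$ \emph{regular} if it is absolutely continuous in each variable for every value of the other, and its partial derivatives $a=T_x$ and $b=T_y$ are positive almost everywhere and square integrable over the unit square. Every continuously differentiable $T$ with positive partial derivatives is regular. We need the wider class because it is the one that the next section will produce.

Throughout this section $T$ is regular and the odds add up on arcs. The plan is to take an arc of rational value, lengthen it slightly, and compare the increase in value with the value of the added piece. There are five steps. The closing argument in the first, and the idea of differentiating a rotation number, are familiar for families of smooth circle maps; see Herman \cite{He}, Matsumoto \cite{Ma} and Parkhe \cite{Pa}.

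\medskip\noindent\emph{Step 1: arcs of rational value.}
Suppose that $s<t<s+1$ and $r(t)-r(s)=p/q$. Then
\begin{equation}\label{close}
 f_{s,t}^{\,q}(x)=x+p\quad\text{for every } x .
\end{equation}
For if $f_{s,t}^{\,q}(x)>x+p$ at some $x$, the inequality persists when $t$ is replaced by a slightly smaller $t'$. This gives $r(t')-r(s)\ge p/q$, although $r$ is strictly increasing. The opposite inequality is excluded by increasing $t$.

\medskip\noindent\emph{Step 2: counting small steps.}
Let $G_\delta$, for small $\delta>0$, be lifts with $G_\delta(x)>x$. Say that this family has \emph{speed} $c>0$ at $x$ if, as $\delta\to0$,
\[
 G_\delta(x+\delta u)=x+\delta(u+c)+o(\delta),
\]
uniformly for $u$ in bounded sets. Two rules follow from the definition. When families are composed, their speeds at $x$ add. And if $F$ is a lift with $0<F'(x)<\infty$, then $FG_\delta F^{-1}$ has speed $cF'(x)$ at $F(x)$.

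Suppose that the family has a speed, written $1/w(x)$, at almost every $x$. Suppose also that there is a function $K$, integrable over $[0,1]$, such that
\begin{equation}\label{dom}
 \delta\le K(x)\,\bigl(G_\delta(x')-x'\bigr)\quad\text{whenever } x'\le x\le G_\delta(x').
\end{equation}
We claim that
\begin{equation}\label{count}
 \lim_{\delta\to0}\frac{\delta}{\rot G_\delta}=\int_0^1 w<\infty .
\end{equation}

Put $x_j=G_\delta^{\,j}(0)$, and let $w_\delta=\delta/(x_{j+1}-x_j)$ on $[x_j,x_{j+1})$. If $x_n\le1<x_{n+1}$, then both $\int_0^1w_\delta$ and $\delta/\rot G_\delta$ lie between $n\delta$ and $(n+1)\delta$. Now take a point $x$ with speed $c$, and choose $j$ with $x_j\le x<x_{j+1}$. For small $\delta$ we have $G_\delta(x-2c\delta)<x$. Hence $x_j>x-2c\delta$, and so $x_{j+1}-x_j=c\delta+o(\delta)$. Thus $w_\delta\to w$ almost everywhere. Since $w_\delta\le K$, dominated convergence proves (\ref{count}).

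Notice that (\ref{dom}) passes, with the same $K$, to any family of lifts $P_\delta\ge G_\delta$. Indeed, if $x'\le x\le P_\delta(x')$ and $x''=\max(x',G_\delta^{-1}(x))$, then the interval $[x'',G_\delta(x'')]$ contains $x$ and lies inside $[x',P_\delta(x')]$.

\medskip\noindent\emph{Step 3: good levels.}
Define the doubly periodic function
\[
 H(x,y)=\sup_{\ell\ne0}\frac{T(x+\ell,y+\ell)-T(x,y)}{\ell}.
\]
The weak derivative of $T$ in the direction $(1,1)$ is $a+b$. So on almost every line of slope 1, the continuous function $T$ is absolutely continuous with derivative $a+b$, and $H$ is bounded by the maximal function of $a+b$ along that line. The Hardy--Littlewood maximal operator is bounded on $L^2$ of the circle. Therefore $H$ is square integrable over the unit square.

Because $T$ is increasing in both variables,
\begin{equation}\label{lip}
 |T(x+h,y+k)-T(x,y)|\le H(x,y)\max(|h|,|k|).
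\end{equation}
Stepanov's theorem \cite[3.1.9]{Fe} says that a function is differentiable at almost every point where its difference quotients remain bounded. So there is a doubly periodic Borel null set $B$ outside which $T$ is differentiable, as a function of two variables, with $a>0$ and $b>0$.

For a nonnegative doubly periodic Borel function $\Phi$, let
\[
 I_t(\Phi)=\int_0^1\Phi(x,\psi_t(x))\,dx+\int_0^1\Phi(\psi_t^{-1}(y),y)\,dy .
\]
The substitution $t=T(x,y)$, with $x$ fixed in the first term and $y$ fixed in the second, gives
\[
 \int_0^1 I_t(\Phi)\,dt=\int_0^1\!\!\int_0^1\Phi\cdot(a+b)\,dx\,dy .
\]
Call $t$ \emph{good} if $I_t(1_B)=0$ and $I_t(H)<\infty$. Since $H$ and $a+b$ are square integrable, almost every $t$ is good.

If $t$ is good, then $\psi_t$ and $\psi_t^{-1}$ are absolutely continuous. To see this, note that the part of the level curve inside $B$ projects to a null set on each axis, while at all other points $\psi_t$ has the finite nonzero derivative $-a/b$. A null set on which a function is differentiable has a null image. So $\psi_t$ and its inverse take null sets to null sets, and for continuous monotone functions this is absolute continuity.

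\medskip\noindent\emph{Step 4: the value of a short arc.}
Fix a good $t$. We measure position along its level curve by the lift $\xi(x)=\frac12(x-\psi_t(x))$, which is absolutely continuous and has a Lipschitz inverse. Put
\[
 G_\delta=\xi\circ f_{t,t+\delta}\circ\xi^{-1}.
\]
We check the two hypotheses of Step 2. If $(x,\psi_t(x))\notin B$, then for bounded $u$ and $u'$ differentiability gives
\[
 T\bigl(x+\delta u',\,\psi_t(x+\delta u)\bigr)=t+a\,\delta(u'-u)+o(\delta),
\]
with $a$ evaluated at $(x,\psi_t(x))$. The left side increases with $u'$, so it equals $t+\delta$ when $u'=u+1/a+o(1)$. Thus $f_{t,t+\delta}$ has speed $1/a$ at $x$. By the conjugation rule, $G_\delta$ has a speed $1/w$ almost everywhere.

Next suppose that $x'\le x\le x''=f_{t,t+\delta}(x')$. The value of $T$ is $t+\delta$ at $(x'',\psi_t(x'))$ and $t$ at $(x,\psi_t(x))$. These two points differ by at most $2(\xi(x'')-\xi(x'))$ in each coordinate. So (\ref{lip}) gives (\ref{dom}) with $K(\xi(x))=2H(x,\psi_t(x))$, and $\int_0^1K=I_t(H)<\infty$.

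Now (\ref{count}) applies. By (\ref{scale}) we have $\rot G_\delta=r(t+\delta)-r(t)$, so in particular $r$ has a positive right derivative at every good level.

\medskip\noindent\emph{Step 5: two means.}
Let $\Lambda$ be the set of good levels. For every open interval $J$, the set $r(\Lambda\cap J)$ has measure at least $\int_J r'>0$, and so $r(\Lambda\cap J)+\Q$ has full measure. Choose a good $t$ such that $r(t)$ belongs to this last set for every $J$ with rational endpoints. Then the good levels $s$ for which $r(t)-r(s)$ is rational are dense. Keep this $t$ fixed, together with its $\xi$, $G_\delta$ and $w$.

Take such a level $s$ in $(t-1,t)$, and write $r(t)-r(s)=p/q$, where necessarily $q\ge2$. Put $F=\xi\circ f_{s,t}\circ\xi^{-1}$. By Step 3 both $F$ and $F^{-1}$ are absolutely continuous, and by (\ref{close}) the map $F^q$ is translation by $p$. We have
\[
 (G_\delta F)^q=P_\delta F^q,\qquad\text{where}\quad
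 P_\delta=G_\delta\,(FG_\delta F^{-1})\cdots(F^{q-1}G_\delta F^{1-q}).
\]
The lift $G_\delta F$ is conjugate to $f_{s,t+\delta}$. Because the odds add up on arcs, its rotation number for small $\delta$ is $p/q+\rot G_\delta$. Hence
\begin{equation}\label{qtimes}
 \rot P_\delta=q\rot G_\delta .
\end{equation}

The factor $F^iG_\delta F^{-i}$ has speed $1/w_i$ almost everywhere, where
\[
 w_i=(w\circ F^{-i})\cdot(F^{-i})',\qquad \int_0^1w_i=\int_0^1w .
\]
So $P_\delta$ has speed $1/w_0+\dots+1/w_{q-1}$ almost everywhere. Also $P_\delta\ge G_\delta$, and therefore (\ref{count}) applies to both families. Together with (\ref{qtimes}), it gives
\[
 \int_0^1\frac{q}{1/w_0+\dots+1/w_{q-1}}
 \;=\;\int_0^1w\;=\;\int_0^1\frac{w_0+\dots+w_{q-1}}{q}.
\]
The harmonic mean of positive numbers is less than their arithmetic mean unless the numbers are all equal. These integrals are finite, so $w_1=w_0$ almost everywhere. In other words, $F$ preserves the measure with density $w$.

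This measure does not depend on $s$, and it is the strategy we were looking for. Define the lift
\[
 M(x)=\int_0^{\xi(x)}w\Big/\int_0^1w .
\]
Then $M\circ f_{s,t}\circ M^{-1}$ preserves length, so it is translation by its rotation number:
\[
 M(f_{s,t}(x))=M(x)+r(t)-r(s).
\]
We know this for a dense set of $s$ in $(t-1,t)$. By continuity and periodicity it holds for all real $s$. Finally take $s=T(x,y)$, so that $f_{s,t}(x)=\psi_t^{-1}(y)$, and define the lift $N(y)=r(t)-M(\psi_t^{-1}(y))$. The equation becomes $r(T(x,y))=M(x)+N(y)$. The five steps together prove the following.

\begin{theorem}\label{regular}
If a regular operation on the circle has odds that add up on arcs, then it is a slide rule. More precisely, $r(T(x,y))=M(x)+N(y)$ for some lifts $M$ and $N$, with $r$ as in \textup{(\ref{scale})}.
\end{theorem}

\section*{Doing without derivatives}

A continuous operation need not be regular. However, we have not yet used winning sets with several pieces, and they turn out to supply the regularity. If the odds add up, we can relabel the output by $r$ and so arrange that $v(W)=|W|$. For use in the next section we allow an error $\epsilon\ge0$, and assume only that
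\begin{equation}\label{near}
 \bigl|\,v(W)-|W|\,\bigr|\le\epsilon\quad\text{for every winning set } W .
\end{equation}
We also relabel the inputs. Choose $x_0,y_0$ with $T(x_0,y_0)=0$, and use $T(x,y_0)$ and $T(x_0,y)$ as the new names of $x$ and $y$. Then
\begin{equation}\label{norm}
 T(x,0)=x,\qquad T(0,y)=y .
\end{equation}

For any strategy $\nu$ of yours, Fubini's theorem gives $v(W)\le\sup_x\nu\{y:T(x,y)\in W\}$. Hence
\begin{equation}\label{sets}
 |W|\le\sup_x\ \nu\{y:T(x,y)\in W\}+\epsilon .
\end{equation}
The same inequality holds with the players exchanged, because for any strategy $\mu$ of the casino,
\[
 1-\sup_y\mu\{x:T(x,y)\in W\}\le v(W^c)\le1-|W|+\epsilon .
\]

We first pass from winning sets to graded payoffs. We claim that for every strategy $\nu$, and every continuous $h$ on the circle with $0\le h\le1$,
\begin{equation}\label{graded}
 \int_0^1h\le\max_x\int h(T(x,y))\,d\nu(y)+\epsilon ,
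\end{equation}
and likewise with the players exchanged. Replacing a lottery by a set is an idea that goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Here one set must serve against all $x$ at once, and we build it by the deletion method of probabilistic combinatorics \cite[Chapter 3]{AS}.

Call the maximum $c$, and fix $\theta>0$. The measure $\nu$ is a weak limit of uniform distributions on $n$ distinct points, and $h\circ T$ is uniformly continuous. So for every large $n$ there are distinct points $y_1,\dots,y_n$ of the circle with
\[
 \frac1n\sum_{j=1}^n h(T(x,y_j))\le c+\theta\quad\text{for all } x .
\]
For each $x$ the $n$ answers $T(x,y_j)$ are distinct points of the circle, and by compactness their mutual distances have a positive lower bound independent of $x$. Cut the circle into half-open arcs shorter than this bound, on each of which $h$ varies by less than $\theta$. Keep each arc independently, with probability equal to the infimum of $h$ on it, and let $U$ be the union of the arcs kept.

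Call $x$ \emph{crowded} if more than $(c+2\theta)n$ of its answers lie in $U$. Hoeffding's inequality \cite{Ho} says that a sum of $n$ independent variables with values in $[0,1]$ exceeds its mean by $\theta n$ with probability at most $e^{-2\theta^2n}$. So this bounds the probability that a given $x$ is crowded. Form $W$ by deleting from $U$ all $n$ answers of every crowded $x$. The maps $x\mapsto T(x,y_j)$ and their inverses take half-open arcs to half-open arcs, so $W$ is a winning set.

Now no $x$ has more than $(c+2\theta)n$ answers in $W$. Applied to the uniform distribution on the $y_j$, inequality (\ref{sets}) gives $|W|\le c+2\theta+\epsilon$. On the other hand, each point of the circle is an answer for only $n$ choices of $x$, so it is deleted with probability at most $ne^{-2\theta^2n}$. The expected length of $W$ is therefore at least $\int_0^1h-\theta-ne^{-2\theta^2n}$. Letting $n\to\infty$ and then $\theta\to0$ proves (\ref{graded}). The proof with the players exchanged is the same.

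Next we obtain derivatives from (\ref{graded}). Given two of your choices $y$ and $y'$, let $g$ be the lift defined by
\[
 g(T(x,y))=T(x,y')\quad\text{for all } x .
\]
We call $g$ a \emph{transfer map}, and we give the same name to the maps defined with the players exchanged. The inverse of a transfer map is again one. For $\lambda>0$ and a continuous $h$ with $0\le h\le1$, consider the payoff
\[
 \phi=h-\lambda\,h\circ g+\lambda^2\,h\circ g^2 .
\]
It is chosen so that $\phi+\lambda\,\phi\circ g=h+\lambda^3\,h\circ g^3\ge0$. Thus if $y$ and $y'$ are played in the proportion $1:\lambda$, the expected value of $\phi$ is nonnegative against every $x$. Apply (\ref{graded}) to this strategy and to the function $(1+\lambda^2-\phi)/(1+\lambda+\lambda^2)$, whose values lie in $[0,1]$. The result is
\begin{equation}\label{quad}
 \lambda\int_0^1h\circ g\le\int_0^1h+\lambda^2\int_0^1h\circ g^2+(1+\lambda+\lambda^2)\epsilon .
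\end{equation}
By symmetry this holds for both kinds of transfer map.

Now let $\epsilon=0$. Then (\ref{quad}) is an inequality between measures, so for every Borel subset $A$ of the circle and every $\lambda>0$,
\[
 \lambda\,|g^{-1}A|\le|A|+\lambda^2\,|g^{-2}A| .
\]
If $|A|=0$, letting $\lambda\to0$ shows that $|g^{-1}A|=0$. So $g^{-1}$ is absolutely continuous, and hence so is $g^{-2}$. Call their derivatives $D_1$ and $D_2$. At almost every point we have $\lambda D_1\le1+\lambda^2D_2$ for all rational $\lambda>0$, and this forces $D_1^2\le4D_2$. Therefore
\[
 \int_0^1D_1^2\le4\int_0^1D_2=4 .
\]

Thus every transfer map is absolutely continuous, and its derivative has $L^2$ norm at most 2. The derivative is positive almost everywhere, because the inverse is also absolutely continuous. By (\ref{norm}), the functions $x\mapsto T(x,y)$ and $y\mapsto T(x,y)$ are transfer maps. So $T$ is regular, and Theorem \ref{regular} shows that it is a slide rule.

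The converse is Morrison's argument \cite{Mo}. On a slide rule the casino can make $M(x)$ uniform and you can make $N(y)$ uniform. Either choice makes $r(x*y)$ uniform, so both are optimal for every $W$, and $v(W)=|r(W)|$. With the remark that followed (\ref{scale}), we have our main result.

\begin{theorem}\label{main}
For a continuous operation on the circle that is one-to-one in each variable, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The function $v$ is additive on finite unions of half-open arcs.
\item[\textup{(b)}] The casino has a single strategy that is optimal for every arc.
\item[\textup{(c)}] There are homeomorphisms $M$, $N$, $r$ of the circle with $r(x*y)=M(x)+N(y)$.
\end{enumerate}
\end{theorem}

\section*{Nearly Benford odds}

What if the odds are only close to those of honest multiplication? The operations on the circle do not form a compact family, so one might fear that a wildly oscillating machine could imitate the right odds while giving very wrong answers. Inequality (\ref{quad}) rules this out.

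Assume (\ref{near}) and (\ref{norm}). Letting $h$ approach the indicator of an arc $I$ in (\ref{quad}) gives $\lambda|g^{-1}I|\le|I|+\lambda^2+3\epsilon$ for $0<\lambda\le1$. Take $\lambda=\sqrt{|I|+3\epsilon}$. Since we may replace $g$ by its inverse, every transfer map satisfies
\begin{equation}\label{holder}
 |g(z)-g(z')|\le2\sqrt{|z-z'|+3\epsilon}\qquad(|z-z'|\le1).
\end{equation}
(If the square root exceeds 1, there is nothing to prove.)

Let $T_n$ be any sequence of operations satisfying (\ref{norm}), and satisfying (\ref{near}) with errors $\epsilon_n\to0$. Each $T_n$ is uniformly continuous, so (\ref{holder}) makes the sequence equicontinuous. The functions $T_n(x,y)-x-y$ are doubly periodic and vanish at the origin, and hence a subsequence of the $T_n$ converges uniformly to some $T$. Applying (\ref{holder}) to the inverse transfer maps gives, in the limit,
\[
 |x-x'|\le2\sqrt{|T(x,y)-T(x',y)|}\qquad(|x-x'|\le1),
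\]
and similarly in $y$. So $T$ is strictly increasing in each variable, and is an operation.

Condition (\ref{norm}) and both forms of (\ref{graded}) pass to the limit, with $\epsilon=0$. These were all we used to prove regularity, so $T$ is regular. To find its odds on an arc $I$, apply (\ref{graded}) with your strategy from Theorem \ref{arc} and with continuous functions $0\le h\le1_I$. This gives $|I|\le v(I)$. The same is true of the complementary arc, and so $v(I)=|I|$.

Theorem \ref{regular} now applies with $r(t)=t$ and gives $T(x,y)=M(x)+N(y)$. By (\ref{norm}) this means $T(x,y)=x+y$. We have shown that every such sequence $T_n$ has a subsequence converging uniformly to $x+y$. In particular, no such sequence can stay a fixed distance away from $x+y$. Undoing the relabeling of the inputs gives our last theorem.

\begin{theorem}\label{stable}
For every $\eta>0$ there is an $\epsilon>0$ with the following property. Let $*$ be any continuous operation on the circle that is one-to-one in each variable, and suppose that $v(W)$ is within $\epsilon$ of $|W|$ for every finite union $W$ of half-open arcs. Then there are homeomorphisms $M$ and $N$ of the circle such that $x*y$ is within $\eta$ of $M(x)+N(y)$ for all $x$ and $y$.
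\end{theorem}

The number $\epsilon$ depends only on $\eta$, although the proof gives no estimate for it.

\section*{Beyond the circle}

On the circle, then, additive odds force a continuous operation with cancellation to be a group law up to relabeling. This fails on other spaces. On the two-dimensional torus define
\[
 (x_1,x_2)*(y_1,y_2)=\bigl(x_1+y_1,\ x_2+y_2+\sin^2\pi x_1\,\sin^2\pi y_1\bigr).
\]
With either argument fixed, this is an area-preserving homeomorphism in the other. So uniform play is optimal for both players, and the value of every Borel set is its area. The operation has the identity $e=(0,0)$, but it is not associative. For three points with first coordinates $\frac14,\frac14,\frac12$, the two ways of bracketing give second coordinates that differ by $\frac12$.

No relabeling turns this operation into a group, by an observation of Albert \cite{Al}. If $r(x*y)=M(x)N(y)$ in some group, with $M$, $N$, $r$ bijections, then $r(x*y)=r(x)\,r(e)^{-1}\,r(y)$, which would make $*$ associative.

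Two questions remain. We do not know whether Theorem \ref{regular} holds without regularity, that is, whether single arcs suffice in Theorem \ref{main}(a). And on a general compact space, where we cannot hope for a group, we do not know whether additive odds force each player to have one strategy that is optimal for every winning set.

\vspace{3mm}
\noindent\textbf{Summary.}\;
In the multiplication game, the casino's chance of winning under optimal play is the Benford measure of its winning set, and so it is additive in that set. We prove a converse. Replace multiplication by any continuous operation on the circle of significands that is one-to-one in each variable. The value of an arc is then a rotation number. The probability that the casino can guarantee is additive on finite unions of half-open arcs if and only if the operation is ordinary multiplication with its inputs and output relabeled by homeomorphisms. Single arcs suffice when the operation is absolutely continuous in each variable, with square integrable partial derivatives that are nonzero almost everywhere. Without any such regularity, if all these probabilities are uniformly close to Benford's, then the operation is uniformly close to multiplication after its inputs are relabeled. On the two-dimensional torus, additive odds do not force a group law.

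\end{document}
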